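# Dense Kinks of the Value Function in Learning Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anderson and Smith (2006) found that the second derivative of the value function $v$ in a two state experimentation problem explodes near the extreme beliefs, provided that it exists. We ask whether it exists. Assume smooth primitives, finitely many signals, complete learning, and an action that moves two likelihood ratios in opposite directions. For almost every small perturbation of a regular flow payoff, we prove that $v$ either is continuously differentiable or has a dense set of kinks. The second case is forced when an uninformative action separates the two full information actions, as for a patient monopolist facing crossing demand curves. In that case: (a) $v''$ exists throughout no interval; (b) no optimal policy is continuous on any interval where it is interior; (c) with two signals, the attainable posteriors near the extremes form a nowhere dense set of positive measure.

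## 1 Introduction

This paper concerns the smoothness of the value function in discounted Bayesian learning. Let $x$ be the belief in the high state. Anderson and Smith (2006) show that, for a patient decision maker, the nonlinear part of the value near $x=0$ has order $x^\alpha$ with $1<\alpha<2$. They conclude that $v''$ is unbounded there if it exists. They address existence only for a fixed, twice smooth policy.

Is the optimal policy smooth near the extremes? One might expect so. Information is nearly worthless there, and the optimal action agrees with the myopic one to first order. We find that it can be discontinuous on every interval, even when the primitives are analytic and the payoff is strictly concave in the action. In the leading example, the cause is complete learning itself. To keep learning, the decision maker must jump over an uninformative action, and one jump spreads to every part of the belief space.

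Call a prior a *tie* if it has two optimal contingent plans. Proposition 1 shows that ties are either absent or dense. Proposition 2 shows that, for almost every perturbation of the flow payoff, every tie is a kink. So generically, differentiability on one interval implies differentiability everywhere (Proposition 3). When an uninformative action separates the full information actions, Proposition 4 puts patient decision makers on the rough side of this dichotomy. Under strict concavity, impatient ones are on the smooth side.

We then describe behavior on the rough side. The policy jumps in every interval where it is interior. Near the extremes, with two signals, an open dense set of beliefs is never reached from any prior (Proposition 5). Near zero, the policy is also monotone around no belief, outside a set of relative measure $O(x^\alpha)$ (Proposition 6).

The main proof is a maximum principle. We show that if there is a tie, and also an interval without ties, then some interval without ties is longest in log odds. Bayes' rule then produces either a longer one or an equally long one further right.

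The perturbation limits our claims. The results on ties need none. The results on kinks need only a small cost of the action when the discount factor is below $1/2$. For higher discount factors we also perturb by terms that are convex in the belief, such as arise from a side decision. We leave open whether the ties of the exact linear demand monopolist are kinks.

The model descends from McLennan (1984) and Easley and Kiefer (1988). A policy jump near an uninformative action appears in the computations of Kiefer (1989) and Wieland (2000), and in the continuous time analysis of Keller and Rady (1999). Values in scalar diffusion models are typically smooth (Strulovici and Szydlowski, 2015), while the discrete time theory of Santos (1991) needs a concavity that learning problems lack. Kaji, Kandori and Yamamoto (2026) bypass the issue in a Gaussian model by approximating the optimal policy with a smooth one. The closest mechanism is in Iskhakov, Jørgensen, Rust and Schjerning (2017), where a discrete choice creates secondary kinks in earlier periods. Dense kinks are also easy to obtain from a kinked flow payoff and exogenous signals. We know of no earlier result that derives them from smooth primitives, or that proves the dichotomy.

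We illustrate the mechanism in §2 and give the model in §3. Ties are analyzed in §4 and kinks in §5. Applications follow in §6.

## 2 A Motivational Example

Let the state $\ell$ be a real number. An action $b$ costs $b^2/2$ and moves the state to $\ell+1+b$ or $\ell-1-b$, with equal chances. Suppose that tomorrow's discounted value is $2\kappa|\ell|$, with $\kappa>0$. Today's value is

$$\max_b\left\{-b^2/2+\kappa|\ell+1+b|+\kappa|\ell-1-b|\right\}=2\kappa\max\{|\ell|,\,1+\kappa\}.$$

One kink has become two. The optimal action is $2\kappa$ between them and $0$ outside, so it jumps up and then down. Tomorrow's state never falls in $(-\kappa,\kappa)$, because the decision maker steers around the kink.

Iteration suggests dense kinks, but two obstacles remain. First, the action responds to the state, and so might squeeze an interval of states forever between the kinks. Second, the changes in slope after different signals might cancel. We treat these in §4 and §5.

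## 3 The Model

The state is $\theta\in\{H,L\}$. Each period the decision maker picks $a\in[0,1]$ and sees a signal $\sigma$ from a finite set, with chance $f^\theta(\sigma,a)>0$. These chances are $C^2$ in $a$. Put

$$f(\sigma,x,a)=xf^H(\sigma,a)+(1-x)f^L(\sigma,a),\qquad z(\sigma,x,a)=\frac{xf^H(\sigma,a)}{f(\sigma,x,a)}.$$

We identify an interior belief with its log odds $\ell=\log[x/(1-x)]$. Signal $\sigma$ moves $\ell$ to $\ell+\lambda_\sigma(a)$, where $\lambda_\sigma=\log(f^H/f^L)$. An action is *informative* if some $\lambda_\sigma(a)\ne0$. It then has both a positive and a negative $\lambda_\sigma(a)$.

The flow payoff $\pi(x,a)$ is $C^2$ on $[0,1]^2$ and convex in $x$. Anderson and Smith take it to be affine in $x$. Convexity allows a side decision $e$ that has no effect on the signal, since $\pi(x,a)=\max_e[\pi(e,a)+\pi_x(e,a)(x-e)]$.

Given $0<\delta<1$, the value is the unique continuous solution of

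$$v(x)=\max_aQ(x,a),\qquad Q(x,a)=(1-\delta)\pi(x,a)+\delta\sum_\sigma f(\sigma,x,a)\,v(z(\sigma,x,a)).\tag{1}$$

The set $A(x)$ of maximizers is nonempty and has a closed graph. An *optimal policy* is any selection from $A$.

A *plan* $s$ assigns an action to each finite signal history $h$. Plans form a compact metrizable space in the product topology. Let $P^\theta(h)$ be the chance of $h$ under $s$ in state $\theta$, and let $x_h$ be the posterior. The plan earns

$$U(x,s)=(1-\delta)\sum_h\delta^{|h|}\,[xP^H(h)+(1-x)P^L(h)]\,\pi(x_h,s(h)).$$

As usual, $v(x)=\max_sU(x,s)$. Since all histories have positive chance, $s$ is optimal iff $s(h)\in A(x_h)$ for all $h$.

Each summand is convex in $x$, being the perspective of a convex function along a line. Apart from discounting, its derivative is

$$P^H(h)[\pi+(1-x_h)\pi_x]-P^L(h)[\pi-x_h\pi_x].$$

Hence $U$ and $U_x$ are bounded and jointly continuous, and $v$ is convex and Lipschitz.

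A *tie* is an interior belief with more than one optimal plan. A *kink* is an interior belief where $v$ is not differentiable. Every kink is a tie. Indeed, limits of optimal plans from the left and from the right are optimal, and their slopes $U_x$ are the two one-sided derivatives of $v$.

## 4 The Analysis of Ties

We begin with the tendency to steer around kinks. Our argument is the familiar one using a smooth lower support function, as in Clausen and Strub (2020).

**Lemma 1** *Let $x\in(0,1)$ and $a\in A(x)\cap(0,1)$. Put $z_\sigma=z(\sigma,x,a)$, and let $p_\sigma$ be any subgradient of $v$ at $z_\sigma$. Then*

$$(1-\delta)\pi_a(x,a)+\delta\sum_\sigma\left[f_a(\sigma,x,a)v(z_\sigma)+f(\sigma,x,a)z_\sigma(1-z_\sigma)\lambda'_\sigma(a)p_\sigma\right]=0.\tag{2}$$

*If $\lambda_\sigma'(a)\neq0$, then $B_\sigma(z)\equiv v(z)-v(z_\sigma)-p_\sigma(z-z_\sigma)$ is $O((z-z_\sigma)^2)$. In particular, $z_\sigma$ is not a kink.*

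**Proof:** Form $\tilde Q(b)$ from $Q(x,b)$ by replacing $v$ in each term with its supporting line at $z_\sigma$. Then $\tilde Q$ is $C^2$, and $\tilde Q(b)\le Q(x,b)\le Q(x,a)=\tilde Q(a)$. So $\tilde Q'(a)=0$, which is (2). Moreover,

$$\delta\sum_\sigma f(\sigma,x,b)B_\sigma(z(\sigma,x,b))=Q(x,b)-\tilde Q(b)\le\tilde Q(a)-\tilde Q(b)=O((b-a)^2).$$

Every term on the left is nonnegative. When $\lambda'_\sigma(a)\ne0$, the map $b\mapsto z(\sigma,x,b)$ is a local diffeomorphism at $a$, and the claim follows. □

We next need some nondegeneracy at the extremes.

**Assumption 1 (Regular Extremes)** *The function $\pi(0,\cdot)$ has a unique maximizer $a_0$. It is interior and informative, with $\pi_{aa}(0,a_0)<0$ and $\pi_{xa}(0,a_0)\neq0$. The vector $(\lambda'_\sigma(a_0))_\sigma$ is not a multiple of $(e^{\lambda_\sigma(a_0)}-1)_\sigma$. The same holds at $x=1$, with maximizer $a_1$, after the names of the states are exchanged.*

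With two signals, the condition on vectors says only that $f^H_a(\sigma,a_0)\ne0$. For $(e^{\lambda_\sigma}-1)_\sigma$ then spans the line orthogonal to $f^L$, while $\sum_\sigma f^L\lambda'_\sigma=\sum_\sigma e^{-\lambda_\sigma}f^H_a$.

**Lemma 2** *Under Assumption 1, $a=a_0+kx+o(x)$ as $x\to0$, uniformly over $a\in A(x)$. Here $k=-\pi_{xa}(0,a_0)/\pi_{aa}(0,a_0)\ne0$.*

**Proof:** Subtracting an affine function of $x$ from $\pi$ subtracts it from $v$ and leaves $A$ unchanged. So we may assume $v(0)=v'(0+)=0$. Since $A(0)=\{a_0\}$, optimal actions tend to $a_0$ and are eventually interior. In (2) we have $z_\sigma=O(x)$, $v(z_\sigma)=o(x)$ and $p_\sigma=o(1)$. Thus $\pi_a(x,a)=o(x)$. Now expand $\pi_a$ to first order at $(0,a_0)$. □

If $\ell$ is not a tie, then it has a unique optimal action $a(\ell)$, and the posterior $Z_\sigma(\ell)=\ell+\lambda_\sigma(a(\ell))$ is not a tie either. By the closed graph property, $Z_\sigma$ is continuous on the set of non-ties. Composing these maps gives the posterior $Z_h$ after any history $h$. Consequently,

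$$Z_h\text{ maps each interval of non-ties onto an interval of non-ties.}\tag{3}$$

The image may be a single point.

Near an extreme, some history moves beliefs by a small but nonzero amount. When the log likelihood ratios lie in a lattice, this is because the order of the signals matters. Using noncommuting maps to produce small motions is a known device in one dimensional dynamics (compare Nakai, 1994).

**Lemma 3** *Let Assumption 1 hold. For each $\eta>0$ there are a history $h$ and constants $c,M>0$ such that $ce^\ell\le|Z_h(\ell)-\ell|<\eta$ for all non-ties $\ell<-M$.*

**Proof:** Evaluate all $\lambda_\sigma$ and $\lambda_\sigma'$ at $a_0$. For $h=\sigma_1\cdots\sigma_n$, define

$$\Lambda(h)=\sum_j\lambda_{\sigma_j},\qquad\Gamma(h)=\sum_j\lambda'_{\sigma_j}\,e^{\Lambda(\sigma_1\cdots\sigma_{j-1})}.$$

Applying Lemma 2 at each step gives, as $\ell\to-\infty$,

$$Z_h(\ell)-\ell=\Lambda(h)+k\Gamma(h)e^\ell+o(e^\ell).$$

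Suppose that some positive and some negative $\lambda_\sigma$ have an irrational ratio. Then the values of $\Lambda$ are dense in $\mathbb R$, and any $h$ with $0<|\Lambda(h)|<\eta$ will do.

Otherwise all the nonzero $\lambda_\sigma$ have rational ratios. As both signs occur, every history can be extended to one with $\Lambda=0$. By Assumption 1, there are signals $\sigma,\tau$ with

$$\Gamma(\sigma\tau)-\Gamma(\tau\sigma)=\lambda'_\tau(e^{\lambda_\sigma}-1)-\lambda'_\sigma(e^{\lambda_\tau}-1)\ne0.$$

Choose $u$ with $\Lambda(\sigma\tau u)=\Lambda(\tau\sigma u)=0$. Then $\Gamma(\sigma\tau u)-\Gamma(\tau\sigma u)$ equals the displayed difference. So one of these two histories has $\Lambda=0$ and $\Gamma\neq0$, and it will do. □

Two more assumptions carry this local information to all beliefs.

**Assumption 2 (Opposed Signals)** *There are signals $\sigma_+$ and $\sigma_-$ with $\lambda'_{\sigma_+}>0>\lambda'_{\sigma_-}$ on $[0,1]$.*

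This holds, for instance, when a higher action makes good news better and bad news worse.

**Assumption 3 (No Interior Fixed Point)** *Every optimal action at every interior belief is informative.*

This is the complete learning regime of Easley and Kiefer (1988). It is automatic if all actions are informative, and we derive it from patience in §6.1.

**Proposition 1** *Under Assumptions 1–3, exactly one of the following holds.*

*(a) There are no ties. The optimal policy is unique and continuous, and $v$ is $C^1$.*

*(b) Ties are dense in $[0,1]$.*

**Proof:** The second sentence of (a) follows from the first, by §3. Call a nonempty open interval of log odds *clear* if it contains no tie. Every clear interval lies in a maximal one, and distinct maximal ones are disjoint. Suppose that there is both a tie and a clear interval. We derive a contradiction.

**Step 1** *Every maximal clear interval is bounded.*

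None equals $\mathbb R$. Suppose that $J=(-\infty,\bar\ell)$ is maximal. Take $\ell_n\uparrow\bar\ell$ with $a(\ell_n)\to b\in A(\bar\ell)$. By Assumption 3, some $\lambda_\sigma(b)>0$. By (3), $Z_\sigma(J)$ is an interval of non-ties. It is unbounded below and contains points above $\bar\ell$, contrary to maximality. The other half-line is symmetric.

**Step 2** *For each $\eta>0$, only finitely many maximal clear intervals have length at least $2\eta$.*

Take $h$ and $M$ from Lemma 3, and suppose that such an interval $J$ lies in $(-\infty,-M)$. Since $J$ is bounded, the continuous function $Z_h(\ell)-\ell$ is bounded away from zero on $J$, with constant sign. So $Z_h(J)$ extends strictly beyond an endpoint of $J$. It also meets $J$, because the midpoint of $J$ moves by less than $\eta$. By (3), the interior of $J\cup Z_h(J)$ is a larger clear interval, which is impossible.

The same argument works near $x=1$. So for large $M$, all the intervals in question meet $[-M,M]$. Being disjoint, they are finite in number.

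**Step 3** *The maximum principle.*

By Steps 1 and 2, a longest clear interval exists, and there are finitely many of them. Let $J=(\ell_1,\ell_2)$ be the rightmost. Let $b_i\in A(\ell_i)$ be a limit of optimal actions along a sequence in $J$ that tends to $\ell_i$.

For each $\sigma$, (3) shows that there is no tie strictly between $\ell_1+\lambda_\sigma(b_1)$ and $\ell_2+\lambda_\sigma(b_2)$. As $J$ is longest,

$$\lambda_\sigma(b_2)\le\lambda_\sigma(b_1)\quad\text{for every }\sigma.$$

Assumption 2 forces $b_1=b_2$. By Assumption 3, some $\lambda_\sigma(b_1)>0$. Then $J+\lambda_\sigma(b_1)$ is a clear interval of the same length, further to the right. This contradicts the choice of $J$. □

## 5 The Value Function for Generic Payoffs

A tie need not be a kink. To see this, take $\delta$ so small that $g_a(x)=x^2-\delta\sum_\sigma f(\sigma,x,a)z(\sigma,x,a)^2$ is strictly convex in $x$ for all $a$. Let $\chi$ be a smooth map of $[0,1]$ onto itself, and let $(1-\delta)\pi(\cdot,a)$ be the tangent to $g_a$ at $\chi(a)$. Then $v(x)=x^2$ solves (1). Yet $A(x)=\chi^{-1}(x)$, which may have many elements.

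We now show that this is exceptional. Fix bounds $\varepsilon_{ij}>0$ with $\|\varepsilon\|\equiv\sum_{i,j\ge0}(1+i+j)^2\varepsilon_{ij}<\infty$. Draw $t_{ij}$ independently and uniformly from $[0,\varepsilon_{ij}]$, and set

$$\pi_t(x,a)=\pi(x,a)+\sum_{i,j\ge0}t_{ij}\,x^ia^j.\tag{4}$$

This payoff is $C^2$ and convex in $x$. The perturbation is analytic if the bounds decay fast enough. Write $v_t$ for the value.

**Proposition 2** *Fix $\delta$. For almost every $t$, every tie of the problem with payoff $\pi_t$ is a kink of $v_t$. If $\delta<1/2$, this remains true when only the terms with $i=0$ are included in (4).*

Perturbing payoffs to make an optimal occupation measure unique is an idea of Mañé (1996). Here uniqueness may fail at a dense set of priors. We need one null set of payoffs outside which it holds at *every* point of differentiability.

**Proof:** The *occupation measure* of a plan at a prior $x$ is the probability measure on $[0,1]^2$ that puts weight $(1-\delta)\delta^{|h|}[xP^H(h)+(1-x)P^L(h)]$ on $(x_h,s(h))$, for each $h$.

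**Step 1** *For almost every $t$, at every interior $x$ where $v_t$ is differentiable, all optimal plans have the same occupation measure.*

Fix $(i,j)$, write $\tau=t_{ij}$, and freeze the other coordinates. A plan earns $U_\tau=U_0+\tau N$, where $N(x,s)$ is the $(i,j)$ moment of its occupation measure. By §3, $|N_x|$ is at most some constant $C$.

Fix rationals $q<q'$. Let $S$ be the set of $(x,\tau)$ such that $v_\tau$ is differentiable at $x\in(0,1)$, one optimal plan has $N<q$, and another has $N>q'$.

Take $(x,\tau)$ and $(y,\tau')$ in $S$ with $\tau\le\tau'$. Put $p=v_\tau'(x)$ and $p'=v_{\tau'}'(y)$. Choose $s$ optimal at the first point with $N(x,s)>q'$, and $s'$ optimal at the second with $N(y,s')<q$. Their payoffs are tangent to the respective values, with slopes $p$ and $p'$. Convexity of $U_{\tau'}(\cdot,s)$ and $U_\tau(\cdot,s')$ gives

$$\begin{aligned}
v_{\tau'}(y)&\ge v_\tau(x)+(\tau'-\tau)N(x,s)+[p+(\tau'-\tau)N_x(x,s)](y-x),\\
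v_\tau(x)&\ge v_{\tau'}(y)-(\tau'-\tau)N(y,s')+[p'-(\tau'-\tau)N_x(y,s')](x-y).
\end{aligned}$$

Adding these yields an inequality that is symmetric in the two points:

$$(q'-q)|\tau'-\tau|\le\left(|p'-p|+2C|\tau'-\tau|\right)|y-x|.\tag{5}$$

The factor in parentheses on the right is bounded. So $S$ is the graph of a Lipschitz function $\tau=\varphi(x)$ on some set $E\subset(0,1)$.

Let $y\to x$ within $E$. Then $\tau'\to\tau$, so $v_{\tau'}\to v_\tau$ uniformly. Every limit of $p'$ is a subgradient of $v_\tau$ at $x$, and hence equals $p$. Now (5) gives $\varphi(y)-\varphi(x)=o(|y-x|)$.

Extend $\varphi$ to a Lipschitz function on $[0,1]$. Its derivative vanishes on $E$, except on a null set of isolated points and points of nondifferentiability. A Lipschitz function maps both null sets and $\{\varphi'=0\}$ to null sets. So $\varphi(E)$ is null.

Call $t$ *bad for* $(i,j)$ if, at some point of differentiability of $v_t$, two optimal plans have different $(i,j)$ moments. The bad set is the projection of a Borel set of quadruples $(t,x,s,s')$. It is therefore analytic, and measurable for the completed product measure. Taking the union over $q,q'$ shows that each of its sections in the coordinate $t_{ij}$ is null. By Fubini's theorem it is null. Discard these countably many bad sets. Since moments determine a measure on $[0,1]^2$, the step follows.

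**Step 2** *At a tie, two optimal plans have different occupation measures.*

Take two optimal plans and a shortest history $h$ at which they differ. They reach the same belief $y$ there, and choose distinct $b,b'\in A(y)$. Keep the first plan, and compare two optimal continuations at $h$. One starts with $b$. The other follows an optimal policy that selects $b'$ at $y$.

Viewed from $y$, the first gives the point $(y,b)$ mass at least $1-\delta$, while the second gives it none. Since $h$ has positive chance, the two complete plans have different occupation measures. With Step 1, this proves the first assertion.

If only the terms with $i=0$ are used, Step 1 shows that all optimal plans have the same marginal measure on actions. In Step 2, the first continuation gives action $b$ mass at least $1-\delta$, and the second gives it at most $\delta$. These differ when $\delta<1/2$. □

**Proposition 3** *Let Assumptions 1–3 hold, and let $\|\varepsilon\|$ be small enough. For almost every $t$, either $v_t$ is $C^1$ and the optimal policy is unique and continuous, or the kinks of $v_t$ are dense in $[0,1]$. If $\delta<1/2$, the terms with $i=0$ suffice.*

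**Proof:** By Propositions 1 and 2, we need only check that the assumptions survive the perturbation. Assumption 1 is open in the $C^2$ norm of $\pi$, and Assumption 2 does not involve $\pi$.

By Assumption 2, at most one action $\hat a$ is uninformative. If there is none, Assumption 3 is automatic. Otherwise, $Q(x,\hat a)=(1-\delta)\pi(x,\hat a)+\delta v(x)$. So, given Assumption 1, Assumption 3 is equivalent to

$$v(x)>\pi(x,\hat a)\quad\text{for all }x\in[0,1].\tag{6}$$

By compactness, (6) survives small uniform changes in $\pi$. □

## 6 Applications

We first determine which side of the dichotomy applies. We then turn to the policy, the beliefs that it reaches, and the value of a small signal.

### 6.1 Patience and Complete Learning

**Proposition 4** *Let Assumptions 1 and 2 hold, and let an uninformative action $\hat a$ lie between $a_0$ and $a_1$.*

*(a) If $\pi_{aa}<0$ everywhere, then for all small $\delta$ there are no ties.*

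*(b) Assumption 3 holds for all $\delta$ near one.*

*(c) At every $\delta$ where Assumption 3 holds, ties are dense. For small $\|\varepsilon\|$, the kinks of $v_t$ are then dense for almost every $t$. If $\delta<1/2$, the terms with $i=0$ suffice.*

Part (b) is the known effect of patience (Easley and Kiefer, 1988). We include a proof for our payoffs.

**Proof of (a):** Work in log odds. Let $\|\cdot\|_*$ be the largest of the sup norm of a function, the sup norm of its gradient, and the Lipschitz constant of its gradient. If $\|V\|_*\le M$, then $R(\ell,a)=\sum_\sigma f(\sigma,x(\ell),a)V(\ell+\lambda_\sigma(a))$ obeys $\|R\|_*\le CM$, where $C$ depends only on the signals.

Let $\pi_{aa}\le-\gamma<0$. Put $C_1=\|\pi\|_*+\gamma/4$ and $M=C_1(1+4C_1/\gamma)$. Take $\delta\le1/2$ with $\delta CM\le\gamma/4$.

Then $(1-\delta)\pi+\delta R$ has norm at most $C_1$, and its $a$-derivative falls at rate at least $\gamma/4$. Its maximizer is therefore unique and $(4C_1/\gamma)$-Lipschitz in $\ell$. By the envelope theorem, its maximum has norm at most $M$.

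So the Bellman operator preserves the ball $\|V\|_*\le M$, which is closed under uniform limits. Thus $v$ lies in this ball, and the optimal action is always unique.

**Proof of (b):** Let $\bar v(x)=(1-x)\pi(0,a_0)+x\pi(1,a_1)$. By convexity and Assumption 1, $\bar v(x)-\pi(x,\hat a)$ is bounded below by a positive constant.

Play $a_0$ for $n$ periods, reaching belief $x_n$. Then play $a_0$ forever if $x_n<1/2$, and $a_1$ forever otherwise. By Jensen's inequality and the Lipschitz property of $\pi$, the continuation earns at least $\bar v(x_n)-C\sqrt{x_n(1-x_n)}$. Also,

$$E\sqrt{x_n(1-x_n)}=\rho^n\sqrt{x(1-x)},\qquad\rho=\sum_\sigma\sqrt{f^H(\sigma,a_0)f^L(\sigma,a_0)}<1.$$

Hence $v(x)\ge\bar v(x)-C\rho^n-C(1-\delta^n)$, for a constant $C$ independent of $x$, $n$ and $\delta$. Choosing $n$ large, and then $\delta$ near one, gives (6).

**Proof of (c):** Without ties, the optimal policy would run continuously from $a_0$ to $a_1$. It would then equal $\hat a$ at some interior belief, violating Assumption 3. So ties are dense by Proposition 1. The hypotheses survive small perturbations, as in Proposition 3, and Proposition 2 turns the ties into kinks. □

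**Example: McLennan's Monopolist.** At price $a$, a sale occurs with chance $q-\beta_\theta(a-\hat a)$, where $\beta_H\ne\beta_L$ are positive. Prices lie in a compact interval, rescaled to $[0,1]$ when needed, on which these chances are in $(0,1)$. The flow payoff is expected revenue. Assume that the two full information prices are interior and lie on opposite sides of $\hat a$. One instance is $q=1/2$, $\hat a=1$, $\beta_H=0.4$ and $\beta_L=0.6$, with prices in $[1/2,3/2]$.

Writing $f^\theta$ for the chance of a sale,

$$\lambda'_{\text{sale}}=\frac{q(\beta_L-\beta_H)}{f^Hf^L},\qquad\lambda'_{\text{no sale}}=\frac{(1-q)(\beta_H-\beta_L)}{(1-f^H)(1-f^L)}.$$

So Assumption 2 holds. Assumption 1 holds because $\pi_{aa}<0$, both demand slopes are nonzero, and $\pi_{xa}(0,a_0)=\pi_a(1,a_0)\neq0$, with the analogue at $x=1$.

Thus every such monopolist has a continuous pricing rule when impatient. Whenever the uninformative price is never optimal, he has a dense set of ties. Almost every small perturbation (4) then gives a value function that is differentiable throughout no interval.

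**Example: Affine Payoffs and Little Patience.** Let $a\in[-1/3,1/3]$. A success pays one, and has chance $1/2+a$ in state $H$ and $1/2-a$ in state $L$. The action costs $c(a)=\gamma a^2+81a^4$. Up to a constant, $\pi(x,a)=(2x-1)a-c(a)$. Take any $\delta<1/2$ and $0<\gamma<2\delta$.

Assumptions 1 and 2 hold, with $\hat a=0$, $c'(a_1)=1$ and $a_0=-a_1$. To check (6), note that $\pi(x,0)=0$, and that myopic play gives $v(x)>0$ for $x\ne1/2$. At $x=1/2$, play a small $a>0$ once, and then play $\pm a$ forever according to the outcome. This earns $2\delta a^2-c(a)>0$.

So almost every small perturbation of the *cost alone* produces dense kinks, although the myopic policy is smooth and increasing. Corners are never optimal here, since $Q(x,\pm1/3)\le1/3-(1-\delta)<0$. This too survives small perturbations.

### 6.2 The Policy and the Beliefs That It Reaches

Let $X_\sigma=\{z(\sigma,x,a):x\in[0,1],\,a\in A(x)\}$. This compact set contains every belief that an optimizing decision maker can hold just after signal $\sigma$, at any date and from any prior.

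**Proposition 5** *Let Assumptions 1 and 2 hold, and let the kinks of $v$ be dense.*

*(a) An optimal policy that is continuous on an open interval is identically $0$ or identically $1$ there. In particular, it is continuous on no interval near the extremes.*

*(b) The sets $X_{\sigma_+}$ and $X_{\sigma_-}$ are nowhere dense near $0$ and $1$. They are nowhere dense in $[0,1]$ if corners are never optimal.*

**Proof:** (a) Otherwise the policy $a(\cdot)$ is continuous and interior on some subinterval. By Lemma 1, the two continuous functions $\ell+\lambda_{\sigma_\pm}(a(\ell))$ omit the dense set of kinks there. So both are constant. Their difference is a strictly increasing function of $a(\ell)$, so $a(\ell)$ is constant too. But then neither function is constant. The last claim holds because optimal actions are interior near the extremes.

(b) By Lemma 1, posteriors reached by interior actions after $\sigma_\pm$ are not kinks. Likelihood ratios are bounded, so posteriors near an extreme come from priors near it, where optimal actions are interior. Finally, a closed set that omits a dense set is nowhere dense. □

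Despite all these jumps, the policy is tame at most individual beliefs near zero. Let $\omega(x)=v(x)-v(0)-v'(0+)x$ be the nonlinear part of the value. Always $\omega(x)=o(x)$. Where the estimate of Anderson and Smith applies, $\omega(x)=O(x^\alpha)$, with

$$\delta\sum_\sigma f^H(\sigma,a_0)^\alpha f^L(\sigma,a_0)^{1-\alpha}=1.$$

**Proposition 6** *Let Assumptions 1 and 2 hold. There is a set $G$ of beliefs, whose complement occupies a fraction $O(\omega(4x))$ of $(0,x)$ as $x\to0$, with these properties.*

*(a) At each $x\in G$ the optimal action $a$ is unique, and $|b-a|=O(|y-x|)$ for $b\in A(y)$ as $y\to x$.*

*(b) Each $X_\sigma$ has positive measure in every neighborhood of $0$.*

*(c) If kinks are dense, then no optimal policy is monotone on any open interval that meets $G$.*

The proof is in Appendix A. Part (c) contrasts with Lemma 2. To first order at zero, the policy is linear with nonzero slope. Yet it moves both up and down in every neighborhood of nearly every small belief.

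### 6.3 The Value of a Small Signal

An extra signal that moves the belief to $x\pm\eta$, with equal chances, is worth

$$\tfrac12[v(x+\eta)+v(x-\eta)]-v(x)=\tfrac\eta2\,[v'(x+)-v'(x-)]+o(\eta).$$

With dense kinks, information thus has positive marginal value at a dense set of beliefs. The zero marginal value of Radner and Stiglitz (1984) fails there, despite smooth primitives. But by Lemma 1, the same signal is worth only $O(\eta^2)$ at any belief reached by an interior optimal action and a signal $\sigma_\pm$. The beliefs at which a little information is most valuable are ones that the decision maker steers around.

## A Proof of Proposition 6

Normalize $v=\omega$, as in Lemma 2. Fix small $\eta,x_0>0$. Let $G$ consist of those $x<x_0$ at which $v$ is differentiable and

$$v(y)-v(x)-v'(x)(y-x)\le\eta\,(y/x-1)^2\quad\text{for all }y\in[x/2,2x].\tag{7}$$

Constants $C$ and $c$ below do not depend on $\eta$ or $x_0$, once these are small.

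**Claim 1:** *For $x<x_0$, the set $(0,x)\setminus G$ has measure at most $Cx\,\omega(4x)/\eta$.*

**Proof:** Let $m$ be the measure $v''$. Kinks are countable, so we ignore them. The left side of (7) is at most $|I|\,m(I)$, where $I$ is the closed interval between the two beliefs. Hence a point of $[\xi,2\xi]$ that violates (7) lies in an interval $I\subset[\xi/2,4\xi]$ with $m(I)>\eta|I|/(4\xi^2)$.

The Hardy–Littlewood maximal inequality says that, for a finite measure $\mu$, the points lying in some interval with $\mu(I)>r|I|$ have Lebesgue measure at most $C\mu(\mathbb R)/r$. So the violating points of $[\xi,2\xi]$ have measure at most $C\xi^2m([\xi/2,4\xi])/\eta$. By convexity,

$$m([\xi/2,4\xi])\le v'(4\xi+)\le\omega(8\xi)/(4\xi).$$

Now sum over $\xi=x/2,x/4,\ldots$ □

**Claim 2:** *Let $x\in G$ and $a\in A(x)$, with $z_\sigma$ and $p_\sigma$ as in Lemma 1. If $|z/z_\sigma-1|\le1/6$ and $p$ is a subgradient at $z$, then $z_\sigma|p-p_\sigma|\le C\eta\,|z/z_\sigma-1|$.*

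**Proof:** Both $f(\sigma,y,a)$ and $f(\sigma,y,a)z(\sigma,y,a)$ are affine in $y$, and $\pi(\cdot,a)$ lies above its tangent at $x$. So there is an affine function $T$, with $T(x)=v(x)$, such that

$$v(y)\ge Q(y,a)\ge T(y)+\delta\sum_\sigma f(\sigma,y,a)B_\sigma(z(\sigma,y,a)).$$

Thus $T$ supports $v$ at $x$, and is its tangent there. By (7), $B_\sigma(z(\sigma,y,a))\le C\eta(y/x-1)^2$ on $[x/2,2x]$. Next,

$$\frac{z(\sigma,y,a)}{z_\sigma}-1=\left(\frac yx-1\right)\frac{f^L(\sigma,a)}{f(\sigma,y,a)},$$

and the last ratio is near one when $x_0$ is small. Therefore $B_\sigma(z)\le C\eta(z/z_\sigma-1)^2$ whenever $|z/z_\sigma-1|\le1/3$. In particular, $v$ is differentiable at $z_\sigma$, which settles the case $z=z_\sigma$. Otherwise, convexity gives $|p-p_\sigma|\,|z-z_\sigma|\le B_\sigma(2z-z_\sigma)$, and the claim follows. □

**Claim 3:** *There is $c>0$ such that, for small $\eta$ and $x_0$, the following holds. If $x\in G$, $a\in A(x)$, $|y/x-1|\le c$ and $b\in A(y)$, then*

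$$|b-a|\le C(x_0+\eta)\,|y/x-1|.$$

**Proof:** Put $D=|y/x-1|$ and $E=|b-a|$. By Lemma 2, both actions are interior and within $Cx_0$ of $a_0$. Also,

$$|z(\sigma,y,b)/z_\sigma-1|\le C(D+E)\le1/6$$

when $c$ and $x_0$ are small. Subtract (2) at $(x,a)$ from (2) at $(y,b)$.

Since $\pi_{aa}(0,a_0)<0$, the term in $\pi_a$ changes in absolute value by at least $E/C-CxD$. The terms $f_av(z_\sigma)$ change by at most $Cx(D+E)$, because $v$ is Lipschitz and $v(0)=0$. The coefficients of the bounded numbers $p_\sigma$ also change by at most $Cx(D+E)$. These coefficients are at most $Cz_\sigma$ in size, so by Claim 2 the changes in $p_\sigma$ contribute at most $C\eta(D+E)$.

Altogether $E\le C(x_0+\eta)(D+E)$, and the claim follows. □

**Completing the proof.** Claims 1 and 3 give the measure bound and (a), where $y=x$ yields uniqueness. Now fix $\eta$ and $x_0$ so small that Claim 3 implies

$$|\lambda_\sigma(b)-\lambda_\sigma(a)|\le\tfrac12|\ell(y)-\ell(x)|\quad\text{for all }\sigma.\tag{8}$$

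For (b), Claim 1 shows that $G\cap[x,(1+c)x]$ has positive measure for all small $x$. By (8), the map from prior to posterior log odds has a Lipschitz inverse on this set. Its image therefore cannot be null.

For (c), suppose that an optimal policy $a(\cdot)$ is nondecreasing near a point $\ell_1$ of $G$. Put $Y(\ell)=\ell+\lambda_{\sigma_-}(a(\ell))$. Then $Y(\ell)-\ell$ is nonincreasing there. By (8), $Y(\ell_2)>Y(\ell_1)$ for $\ell_2$ slightly above $\ell_1$. Choose a kink $\zeta$ strictly between these two values, and let

$$u=\sup\{\ell\in[\ell_1,\ell_2]:Y(\ell)\le\zeta\}.$$

For $\ell\le u$ we have $Y(u)\le Y(\ell)+u-\ell$. So $Y(u)\le\zeta$, and $u<\ell_2$. For $\ell\in(u,\ell_2]$ we have $Y(u)\ge Y(\ell)-(\ell-u)>\zeta-(\ell-u)$. So $Y(u)=\zeta$.

An interior optimal action thus leads to a kink, contradicting Lemma 1. For a nonincreasing policy, use $\sigma_+$ instead. □

## References

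Anderson, A., and L. Smith (2006): "Explosive Convexity of the Value Function in Learning Models," working paper.

Clausen, A., and C. Strub (2020): "Reverse Calculus and Nested Optimization," *Journal of Economic Theory*, 187.

Easley, D., and N. Kiefer (1988): "Controlling a Stochastic Process with Unknown Parameters," *Econometrica*, 56, 1045–1064.

Iskhakov, F., T. Jørgensen, J. Rust, and B. Schjerning (2017): "The Endogenous Grid Method for Discrete-Continuous Dynamic Choice Models with (or without) Taste Shocks," *Quantitative Economics*, 8, 317–365.

Kaji, T., M. Kandori, and Y. Yamamoto (2026): "Persistent Misperception with Correctly Specified Models, Part II: Rational Under-learning," arXiv:2611.39027.

Keller, G., and S. Rady (1999): "Optimal Experimentation in a Changing Environment," *Review of Economic Studies*, 66, 475–507.

Kiefer, N. (1989): "A Value Function Arising in the Economics of Information," *Journal of Economic Dynamics and Control*, 13, 201–223.

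Mañé, R. (1996): "Generic Properties and Problems of Minimizing Measures of Lagrangian Systems," *Nonlinearity*, 9, 273–310.

McLennan, A. (1984): "Price Dispersion and Incomplete Learning in the Long Run," *Journal of Economic Dynamics and Control*, 7, 331–347.

Nakai, I. (1994): "Separatrices for Non Solvable Dynamics on $\mathbb C,0$," *Annales de l'Institut Fourier*, 44, 569–599.

Radner, R., and J. Stiglitz (1984): "A Nonconcavity in the Value of Information," in *Bayesian Models in Economic Theory*, ed. by M. Boyer and R. Kihlstrom. North-Holland.

Santos, M. (1991): "Smoothness of the Policy Function in Discrete Time Economic Models," *Econometrica*, 59, 1365–1382.

Strulovici, B., and M. Szydlowski (2015): "On the Smoothness of Value Functions and the Existence of Optimal Strategies in Diffusion Models," *Journal of Economic Theory*, 159, 1016–1055.

Wieland, V. (2000): "Learning by Doing and the Value of Optimal Experimentation," *Journal of Economic Dynamics and Control*, 24, 501–534.
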